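# Sharp Remainders in Problem-Dependent Bandit Bounds for Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transfer bandit model of Prevost, Mathieu and Maillard (2025), each arm comes with offline samples from a source law lying within a known distance of the target. Their regret lower bound allows any distance. They match it, up to $O((\ln T)^{2/3})$, for Gaussian arms compared through their means. We determine how closely it can be matched when the distance compares whole distributions. For the Wasserstein distance with cost $\|x-y\|^\alpha$ on $[0,1]^p$, $0<\alpha\le1$, every uniformly consistent policy exceeds the bound by order $(\ln T)^{p/(p+\alpha)}$ on some instances, and an empirical-likelihood index policy attains this order. We find the exact order for every continuous concave cost. For total variation, no consistent policy approaches the bound at any prescribed rate. Moreover, at every large horizon there are instances on which the bound suggests an arbitrarily large saving and the policy obtains essentially none.

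## 1 Introduction

A bandit learner rarely starts with nothing: a simulator or an earlier trial has often produced samples from laws resembling those of its arms. Prevost, Mathieu and Maillard (2025), henceforth PMM, ask what such samples are worth. Their learner receives $N'_k$ samples from a source law $\nu'_k$, and knows that the target law $\nu_k$ satisfies
$$d(\nu_k,\nu'_k)\le L_k,\qquad k=1,\dots,K.$$
They derive a lower bound $n^*_k(T)-o(\ln T)$ on the expected number of pulls of a suboptimal arm, for an arbitrary distance $d$. Their policy, KL-UCB-Transfer, makes at most $n^*_k(T)+O((\ln T)^{2/3})$ pulls in expectation when the arms are Gaussian and $d$ is the difference of means.

The fidelity of a simulator is often certified in Wasserstein distance or total variation instead. These certificates say more than a bound on the means, and they can make $n_k^*$ much smaller. To use them, however, the learner must learn about the shape of a distribution from about $\ln T$ samples. This leads to two questions:

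1. **How far above $n^*_k(T)$ must a policy be?** In particular, does the remainder $(\ln T)^{2/3}$ extend to other distances?
2. **Which policy attains the smallest remainder?**

**Our contributions**

- We prove a lower bound on the remainder for transport distances with concave cost, at every radius in $(0,1)$ (Section 4, Theorem 1). The excess comes from a mutual information term that the usual change of measure discards.
- For total variation, we give an example in which the loss is an arbitrarily large multiplicative factor, however many source samples are available (Theorem 2).
- We give an index policy (Section 5) whose remainder matches Theorem 1 up to a constant factor (Section 6, Theorem 3).

| Distance | Outcomes | Optimal worst-case remainder |
|---|---|---|
| Wasserstein $W_1$ | $[0,1]$ | $(\ln T)^{1/2}$ |
| Transport cost $\lvert x-y\rvert^\alpha$ | $[0,1]$ | $(\ln T)^{1/(1+\alpha)}$ |
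| Wasserstein $W_1$ | $[0,1]^p$ | $(\ln T)^{p/(p+1)}$ |
| Total variation | $[0,1]$ | $\ln T$ |

For scalar rewards, the exponent $2/3$ is thus optimal at $\alpha=1/2$ and impossible for $\alpha<1/2$. For $W_1$, it is optimal in dimension two and impossible in higher dimensions.

## 2 Related Work

**Classical bandits.** The logarithmic lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Empirical-likelihood indices appear in Cappé et al. (2013). For bounded rewards without transfer, the second-order term has size $\ln\ln T$ (Honda and Takemura, 2015; Garivier et al., 2019).

**Transfer bandits.** Cheung and Lyu (2024) obtain regret bounds up to constant factors under a known bound on the mean shift, and PMM obtain the exact Gaussian constant. Prevost et al. (2026) extend KL-UCB-Transfer to bounded rewards and adaptively collected source data, with remainder $O((\ln T)^{4/5}(\ln\ln T)^{1/5})$. All these policies compare source and target through their means. We know of no earlier lower bound on the remainder for distributional distances.

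**Attainability of asymptotic bounds.** A recent preprint (arXiv:2612.15875) studies which reward classes admit a first-order optimal policy. Wagenmaker and Foster (2023) show that in structured problems the asymptotic constant may become attainable only at very long horizons. Theorem 2 is a phenomenon of this kind with two arms and a fixed gap.

**Universal coding.** Mutual information is the classical lower bound on redundancy (Merhav and Feder, 1995). The rate $n^{p/(p+1)}$ is the minimax log-loss regret of Lipschitz experts (Bilodeau et al., 2020). We borrow two ideas from that work: a cover at a single scale suffices, and the hard perturbations lie where probabilities are near zero. The new step is to realize such perturbations as transfer instances that all share the same closest alternative. Hiding bits in pairs of cells follows Paninski (2008).

## 3 Problem formulation

**Classical setting.** Let $\mathcal P$ be the set of Borel probability measures on $\mathcal X=[0,1]^p$, where $\mathcal X$ carries the sup norm. Pulling arm $k$ returns an outcome with law $\nu_k\in\mathcal P$, and the reward is its first coordinate. The case $p=1$ is the usual bounded bandit. Larger $p$ allows other measurements to accompany the reward.

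Write $Qf=\int f\,dQ$, $\mu(Q)=\int x_1\,dQ$ and $\mu_k=\mu(\nu_k)$. We label an optimal arm 1 and put $\Delta_k=\mu_1-\mu_k$. The regret is $\sum_k\Delta_k\,\mathbb E[N_k(T)]$, where $N_k(T)$ counts the pulls of arm $k$.

**Transport distances.** A *cost* is a concave nondecreasing function $\rho:[0,1]\to[0,1]$ with $\rho(0)=0$ and $\rho(1)=1$. Concavity gives $\rho(th)\ge t\rho(h)$ for $t\in[0,1]$, so $\rho(h)\ge h$ and $\rho$ is subadditive. Call a Borel function $g$ *Lipschitz* if $|g(x)-g(y)|\le\rho(\|x-y\|)$, and let $\mathcal G$ be the set of Lipschitz functions with $g(0)=0$. Define
$$d(Q,Q')=\sup_{g\in\mathcal G}\,(Qg-Q'g),\qquad\text{so that}\qquad|\mu(Q)-\mu(Q')|\le d(Q,Q')\le\mathrm{TV}(Q,Q').\tag{1}$$
For continuous $\rho$, this is the Wasserstein distance with cost $\rho(\|x-y\|)$. For $\rho(h)=\mathbf 1\{h>0\}$, it is total variation.

**Transfer learning setting.** An *instance* is a family of pairs $(\nu_k,\nu'_k)\in\mathcal P^2$ with $d(\nu_k,\nu'_k)\le L_k$, where $L_k>0$. The learner first sees $N'_k=N'_k(T)<\infty$ i.i.d. samples from each $\nu'_k$. It knows $d$, the radii and the horizon $T\ge3$. With the convention $0\cdot\infty=0$, put
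$$F_k(n)=\inf_{\substack{\mu(Q)\ge\mu_1\\ d(Q,Q')\le L_k}}\big\{n\,\mathrm{KL}(\nu_k,Q)+N'_k\,\mathrm{KL}(\nu'_k,Q')\big\},\qquad n_k^*(T)=\inf\{n\ge0:F_k(n)\ge\ln T\}.$$
By Pinsker's inequality, $F_k$ increases with slope at least $2\Delta_k^2$. In particular,
$$F_k(n)\ge\ln T+2\Delta_k^2\,(n-n_k^*)\qquad\text{for }n>n_k^*.\tag{2}$$

The lower bound of PMM reads $\liminf_T F_k(\mathbb E[N_k(T)])/\ln T\ge1$, which gives $\mathbb E[N_k(T)]\ge n_k^*(T)-o(\ln T)$. They impose $\mu(Q)>\mu_1$, which yields the same infimum when $\mu_1<1$. We call $\mathbb E[N_k(T)]-n_k^*(T)$ the *remainder*. Our proofs use $n_k^*$ only as a benchmark and do not rely on their bound.

## 4 Lower Bounds

We first bound the remainder for a general cost, and then examine total variation more closely.

### 4.1 General lower bound on the remainder

**Definition.** Fix the sample sizes $N'_k(T)$. A policy is *consistent* if $\mathbb E[N_k(T)]=o(T^\xi)$ for every instance, every suboptimal arm $k$ and every $\xi>0$. It is *uniformly consistent* if there is a $B$ such that $\mathbb E[N_k(T)]\le(\ln T/\Delta_k)^B$ for every instance, every suboptimal arm and every $T\ge3$.

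The second condition is weaker than the bound $O(\ln T/\Delta_k^2)$ under which Garivier et al. (2019) prove their second-order lower bound.

The rate that governs the remainder is
$$r_T=m_T^p,\qquad m_T=\min\{m\in\mathbb N:\ m^p\ge\rho(1/m)\ln T\}.$$
It has order $(\ln T)^{p/(p+\alpha)}$ for $\rho(h)=h^\alpha$, and order $\ln T$ for total variation. Since $m_T\ge2$, minimality and concavity give
$$\rho(1/m_T)\ln T\le r_T\le2^{p+1}\rho(1/m_T)\ln T,\qquad\sqrt{\ln T}\le r_T\le2^{p+1}\ln T.\tag{3}$$

Call a two-armed instance *$\gamma$-regular* if $\Delta_2\ge\gamma$, $\mu_1\le1-\gamma$ and $d(\nu_2,\nu_2')\le L_2-\gamma$.

**Theorem 1.** *Fix $p$, a cost $\rho$ and a radius $L_2=L\in(0,1)$. There are $c,\gamma>0$ such that, with $K=2$ and $N'_2=\lceil c\ln T\rceil$, every uniformly consistent policy satisfies the following.*

*(i) For every sufficiently large $T$, some $\gamma$-regular instance has*
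$$\mathbb E[N_2(T)]\ge n_2^*(T)+\gamma\,r_T.$$

*(ii) For every sequence $s_T=o(r_T)$, some fixed $\gamma$-regular instance has $\mathbb E[N_2(T)]\ge n_2^*(T)+s_T$ for infinitely many $T$.*

*For total variation, both statements hold for every consistent policy.*

**Instance-dependent constants.** Part (ii) rules out any remainder $O(s_T)$ with $s_T=o(r_T)$, even if the implied constant depends arbitrarily on the instance. To see this, apply it to $\sqrt{s_Tr_T}$.

**Origin of the excess.** We build a large family of instances for which one pair $(Q,Q')$ is the closest alternative. The benchmark $n_2^*$ leaves just enough information to reject this pair when the true instance is known. Averaged over the family, part of that information identifies the instance, and it must be replaced by further pulls.

The proof is in Appendix A.

### 4.2 Total variation can lose the whole benefit of transfer

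Let $p=1$, $d=\mathrm{TV}$ and $L_2=1/4$, and let arm 1 always return $\frac12+\Delta$. Cut $(1-\tau,1]$ into $2S$ equal cells, grouped in $S$ pairs. A word $\theta\in\{0,1\}^S$ selects one cell in each pair. Let $O_\theta$ be the union of the selected cells, and give arm 2 the laws
$$\nu_\theta=\tfrac12\delta_0+\tfrac12\,\mathrm{Unif}(O_\theta),\qquad\nu'=\tfrac12\delta_0+\tfrac12\,\mathrm{Unif}(1-\tau,1].$$
These are at distance $1/4$. Write $\mathrm{kl}$ for the Bernoulli divergence.

**Theorem 2.** *Let $0<\Delta\le1/8$ and $0<\varepsilon<1$. There are $\tau,C>0$ such that the following holds for any sample sizes $N'_2(T)\ge2\ln T/\Delta^2$.*

*(i) For all $S$ and $\theta$, $\ n_2^*(T)\le2\ln T/\Delta$.*

*(ii) For every consistent policy, all sufficiently large $T$ and all $S\ge C\ln T$, some $\theta$ has*
$$\mathbb E[N_2(T)]\ge(1-\varepsilon)\,\frac{\ln T}{\mathrm{kl}(\frac12,\frac12+\Delta)}.$$

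The two bounds differ by a factor of order $1/\Delta$. Since $\mu(\nu_\theta)\le\frac12$, the bound in (ii) is at least $1-\varepsilon$ times the classical bound with no source data. For a fixed $S$, a saving on every $\theta$ therefore requires a horizon exponential in $S$. The proof is in Appendix B.

## 5 KL-UCB Algorithm

### 5.1 The KL-UCB-Transfer index

KL-UCB gives each arm the largest mean that its data cannot reject at a level close to $\ln T$. The index of PMM adds a penalty for disagreeing with the source sample. We keep this structure, but search over pairs of distributions.

### 5.2 An index for transport distances

Let $\rho$ be continuous, and set
$$\epsilon=6\rho(1/m_T),\qquad\delta=\ln T+3r_T,\qquad n_0=\ln T/\epsilon^2.$$
Let $\hat\nu_{a,n}$ be the empirical law of the first $n$ outcomes of arm $a$, and $\hat\nu'_a$ that of its source sample. An arm pulled $n\le n_0$ times has index
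$$U_{a,n}=2\epsilon+\sup\big\{\mu(Q):\ n\,\mathrm{KL}(\hat\nu_{a,n},Q)+N'_a\,\mathrm{KL}(\hat\nu'_a,Q')\le\delta,\ \ d(Q,Q')\le L_a+4\epsilon\big\}.\tag{4}$$
A term with no samples is omitted, and $\sup\emptyset=-\infty$. For $n>n_0$, the index is $U_{a,n}=\mu(\hat\nu_{a,n})+\sqrt{\ln T/n}$. At each round the policy pulls an arm of largest index.

**Design choices.** The term $3r_T$ pays for a cover of the Lipschitz functions at scale $\epsilon$. The enlarged radius absorbs what the cover misses, at a cost of order $\epsilon\ln T$. The choice of $m_T$ balances these two costs. The switch at $n_0$ keeps the policy uniformly consistent when gaps are smaller than $\epsilon$.

## 6 Regret bound

Let $\mu_a^\dagger=\max\{\mu(Q):d(Q,\nu'_a)\le L_a\}$ be the largest mean compatible with the source law of arm $a$.

**Theorem 3.** *Let $\rho$ be continuous and let $a$ be a suboptimal arm. For all $T\ge3$, the policy of Section 5.2 satisfies the following.*

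*(i) $\mathbb E[N_a(T)]\le C_p\ln T/\Delta_a^2$, where $C_p$ depends only on $p$. The policy is therefore uniformly consistent.*

*(ii) If $\mu_1<1$ and $N'_a\le c\ln T$, then*
$$\mathbb E[N_a(T)]\le n_a^*(T)+C\,r_T,$$
*where $C$ depends only on $p$, $c$ and positive lower bounds on $L_a$, $\Delta_a$ and $1-\mu_1$.*

*(iii) If $\mu_1<1$ and $\mu_1\ne\mu_a^\dagger$, the same bound holds for every $N'_a$. Here $C$ may depend on the instance and the model, but not on $N'_a$ or $T$.*

In the setting of Theorem 1, the best worst-case remainder over $\gamma$-regular instances is therefore $\Theta(r_T)$. For total variation, the upper bound $O(\ln T)$ already holds for ordinary UCB. The proof is in Appendix C.

## 7 Conclusion

**Sharp remainders.** The accuracy with which the transfer lower bound can be matched depends on the distance. For transport distances it is exactly of order $r_T$, which ranges from $\sqrt{\ln T}$ to $\ln T$. At the upper end, the asymptotic constant can be misleading by an arbitrarily large factor.

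**Future Directions.** We do not determine the constant in front of $r_T$, and our policy uses the horizon. Theorem 1 uses a source sample of order $\ln T$, so the best Wasserstein remainder with a fully known source remains open.

## Appendix A. Proof of Theorem 1

We use three standard facts. First, for bounded measurable $w\ge0$, the variational formula for KL gives
$$\mathrm{KL}(\nu,Q)\ge\nu(\ln w)+1-Qw.\tag{5}$$
Second, for a random variable $Z\in[0,1]$, data processing gives (Garivier et al., 2019)
$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb E_{\mathbb P}[Z]\,\ln\big(1/\mathbb E_{\mathbb Q}[Z]\big)-\ln2.\tag{6}$$
Third, suppose two instances differ only in arm 2, where they have the pairs $(\nu,\nu')$ and $(Q,Q')$. By the chain rule, as in PMM, the laws of the full histories satisfy
$$\mathrm{KL}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}[N_2(T)]\,\mathrm{KL}(\nu,Q)+N_2'\,\mathrm{KL}(\nu',Q').\tag{7}$$

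Let $u=(1+L)/2$, let $J=(u,1)^p$, and let $\lambda$ be the uniform law on $J$. For $\beta\in(0,1]$ and an open set $O\subseteq J$, put
$$b_O(x)=\beta\,\rho\big(\mathrm{dist}(x,\mathcal X\setminus O)\big).$$
Adding to $O$ a disjoint open set changes $b_O$ only on the added set, because balls are connected.

**Lemma 4.** *There are $\beta,s\in(0,1)$, constants $c,\gamma_0>0$, and a pair $(P,P')$ with $d(P,P')=L$ and $q:=\mu(P)<1$, with the following property. To each open $O\subseteq J$ correspond laws $\nu_O,\nu'_O$ and a number $t_O\in[\frac12,2]$ such that:*

*(a) $\mu(\nu_O)\le q-\gamma_0$ and $d(\nu_O,\nu'_O)\le L-\gamma_0$;*

*(b) $\nu'_O$ is the normalization of the measure $(1-s)\delta_0+s\,b_O\lambda$;*

*(c) $t_O\,\mathrm{KL}(\nu_O,Q)+\mathrm{KL}(\nu'_O,Q')\ge1/c$ whenever $\mu(Q)\ge q$ and $d(Q,Q')\le L$, with equality at $(P,P')$;*

*(d) $t_O$, and the laws $\nu_O,\nu'_O$ in total variation, depend continuously on $b_O\in L^1(\lambda)$.*

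In *instance $O$*, arm 2 has the pair $(\nu_O,\nu'_O)$, and both laws of arm 1 are the point mass at $(q,0,\dots,0)$. These instances are $\gamma$-regular for $\gamma\le\min(\gamma_0,1-q)$. Since $N'_2\ge c\ln T$, part (c) gives $n_2^*(T)\le c\,t_O\ln T$. The remainder is therefore at least
$$\mathcal E_T(O):=\mathbb E_O[N_2(T)]-c\,t_O\ln T.$$

**Lemma 5.** *For each open cube $J'\subseteq J$ there is $\gamma(J')>0$ with the following property. Take a policy as in Theorem 1 and an open set $O_0\subseteq J\setminus J'$. For every sufficiently large $T$, there is an open set $O'\subseteq J'$ with $\mathcal E_T(O_0\cup O')>\gamma(J')\,r_T$.*

**Proof of Theorem 1.** Part (i) is Lemma 5 with $J'=J$ and $O_0=\emptyset$.

For (ii), we construct nested open cubes $J=B_1\supset B_2\supset\cdots$, horizons $T_1<T_2<\cdots$ and open sets $O_i\subseteq B_i\setminus B_{i+1}$. At step $i$, let $J_i$ be an open corner subcube of $B_i$ with half its side. Since $s_T=o(r_T)$, Lemma 5 provides $T_i>T_{i-1}$ and $O_i\subseteq J_i$ with
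$$\mathcal E_{T_i}(O_1\cup\dots\cup O_i)>s_{T_i}.$$
For fixed $T$, Lemma 4(d) shows that $\mathcal E_T(O)$ is continuous in $b_O\in L^1(\lambda)$. We can thus choose $B_{i+1}\subseteq B_i\setminus J_i$ so small that the strict inequality survives the addition of any open subset of $B_{i+1}$. The set $O=\bigcup_iO_i$ then satisfies $\mathcal E_{T_i}(O)>s_{T_i}$ for all $i$. ∎

### A.1 Proof of Lemma 4

**Step 1: the common alternative.** Let $z=(u,0,\dots,0)$ and $a=L/\rho(u)$. Since $\rho(u)\ge u>L$, we have $0<a<1$. For $0\le s<1-a$, put
$$P'=(1-s)\delta_0+s\lambda,\qquad P=P'+a(\delta_z-\delta_0).$$
Then $d(P,P')=a\rho(u)=L$ and $q<1$. For $b=b_O$, let
$$\phi(x)=\Big(1-\frac{\rho(\min(x_1,u))}{\rho(u)}\Big)+b(x).$$
The two summands are nonnegative and are never both positive. Hence $\rho(u)\phi$ is the maximum of two Lipschitz functions, and is Lipschitz. Also $\phi(0)=1$, $\phi(z)=0$ and $\phi=b$ on $J$. It follows that
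$$Q'\phi-Q\phi\le a=P'\phi-P\phi\qquad\text{whenever }d(Q,Q')\le L.\tag{8}$$

**Step 2: the instances.** For $t$ near 1, define
$$G=\frac1{P'\phi},\qquad\psi=2(q-x_1)-G(\phi-P\phi),\qquad w=1+\frac\psi t,\qquad w'=G\phi.$$
Put $\nu=wP$ and $\nu'=w'P'$. Both have total mass one, and $\nu'$ has the form in (b).

Consider first $(s,b,t)=(0,0,1)$. Then $q=au$, $G=1$ and $P\phi=1-a$. Since $\phi\le1-x_1$,
$$w=2+aL-2x_1-\phi\ge aL,\qquad w(z)=1-(1-a)L<1.$$
Here $\nu'=\delta_0$, while $\nu$ puts mass $a\,w(z)$ at $z$ and the rest at $0$. Thus $\mu(\nu)=w(z)q<q$ and $d(\nu,\nu')=w(z)L<L$.

As $(s,\|b\|_\infty,t)\to(0,0,1)$, the function $w$ converges uniformly, and $P,\nu,\nu'$ converge in total variation. By (1), there are $\gamma_0>0$ and $0<\tau<\min(\frac12,1-a)$ such that $w\ge\gamma_0$ and (a) hold whenever $s$, $\|b\|_\infty$ and $|t-1|$ are at most $\tau$. Fix $s=\tau$.

**Step 3: the choice of $t$.** Let
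$$\Phi_b(t)=t\,\mathrm{KL}(\nu,P)+\mathrm{KL}(\nu',P')=t\,P(w\ln w)+P'(w'\ln w').$$
Its derivative in $t$ is $P(\ln w-w+1)$, which is negative because $\nu\ne P$. Define $c$ by $1/c=\Phi_0(1)>0$.

As $\|b\|_\infty\to0$, we have $\Phi_b(1\pm\tau)\to\Phi_0(1\pm\tau)$. So for small enough $\beta\le\tau$, each $b_O$ has a unique $t_O\in(1-\tau,1+\tau)$ with $\Phi_{b_O}(t_O)=1/c$. Let $\nu_O,\nu'_O$ be the corresponding laws.

For fixed $t$, bounded convergence shows that $\Phi_b(t)$ is continuous in $b\in L^1(\lambda)$. Strict monotonicity in $t$ then makes $t_O$ continuous, and (d) follows.

**Step 4: optimality of $(P,P')$.** Let $\mu(Q)\ge q$ and $d(Q,Q')\le L$. Apply (5) with $w$ and with $w'$:
$$t_O\,\mathrm{KL}(\nu_O,Q)+\mathrm{KL}(\nu'_O,Q')\ge\frac1c-\big(Q\psi+Q'w'-1\big).$$
By (8),
$$Q\psi+Q'w'-1=2\big(q-\mu(Q)\big)+G\big(Q'\phi-Q\phi-a\big)\le0.$$
This proves (c). ∎

### A.2 Proof of Lemma 5

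**Step 1: the source sample reveals order $r_T$ bits.** Let $\ell$ be the side of $J'$, and let $m=m_T$. Cut $J'$ into $(2m)^p$ open cubes of side $h=\ell/(2m)$, and group them into $2^{p-1}r_T$ pairs. A uniformly random word $\theta$ selects one cube in each pair. Let $O_\theta$ be the union of $O_0$ and the selected cubes, and abbreviate the subscript $O_\theta$ to $\theta$.

The cubes are congruent, so the normalizing constant in Lemma 4(b) does not depend on $\theta$. A source sample that falls in a pair reveals the bit of that pair. The bits of pairs that receive no sample remain independent and uniform. The mutual information $I$ between $\theta$ and the source sample is therefore $\ln2$ times the expected number of pairs hit.

On the concentric cube of side $h/2$ inside a selected cube,
$$b_\theta\ge\beta\rho(h/4)\ge\beta(\ell/8)\rho(1/m).$$
So one sample hits a given pair with probability at least $s\beta(\ell/8)(\ell/4)^p\rho(1/m)/r_T$. By (3), this probability multiplied by $N_2'$ is at least
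$$\kappa:=2^{-p-1}cs\beta(\ell/8)(\ell/4)^p.$$
Each pair is thus hit with probability at least $1-e^{-\kappa}$, and
$$I\ge\kappa'r_T,\qquad\kappa':=(1-e^{-\kappa})\ln2.\tag{9}$$

**Step 2: these bits cost pulls.** Set $\gamma(J')=c\kappa'/4$. Suppose that $\mathcal E_T(O_\theta)\le\gamma(J')r_T$ for every $\theta$. In particular $\mathbb E_\theta[N_2(T)]=O(\ln T)$, uniformly in $\theta$.

Let $\mathbf 1=(1,\dots,1)$ and $0<\zeta\le\frac12$. Let $\mathbb Q$ be the law of the history when arm 2 has the pair
$$\big((1-\zeta)P+\zeta\delta_{\mathbf 1},\ (1-\zeta)P'+\zeta\delta_{\mathbf 1}\big).$$
This is a valid instance, in which arm 1 is suboptimal with gap $\zeta(1-q)$. Mixing in $\delta_{\mathbf 1}$ raises each divergence by at most $-\ln(1-\zeta)\le2\zeta$.

The equality in Lemma 4(c) implies $\mathrm{KL}(\nu_\theta,P)\le2/c$ and $\mathrm{KL}(\nu'_\theta,P')\le1/c$. By (7),
$$\begin{aligned}\mathrm{KL}(\mathbb P_\theta,\mathbb Q)&\le\big(c\,t_\theta\ln T+\gamma(J')r_T\big)\mathrm{KL}(\nu_\theta,P)+(c\ln T+1)\,\mathrm{KL}(\nu'_\theta,P')+O(\zeta\ln T)\\&\le\ln T+\tfrac12\kappa'r_T+O(1+\zeta\ln T).\end{aligned}$$

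Let $\bar{\mathbb P}$ be the average of the $\mathbb P_\theta$, and let $M=\max(1,\mathbb E_{\mathbb Q}[N_1(T)])$. The history contains the source sample. Using (6) with $Z=N_1(T)/T$, we get
$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_\theta,\mathbb Q)=I(\theta;\text{history})+\mathrm{KL}(\bar{\mathbb P},\mathbb Q)\ge I+\ln T-\ln M-O(1).$$
Together with (9), these bounds give
$$\tfrac12\kappa'r_T\le\ln M+O(1+\zeta\ln T),\tag{10}$$
with an implied constant independent of $\zeta$ and $T$.

**Step 3: contradiction.** For a uniformly consistent policy, take $\zeta=1/\ln T$. The right side of (10) is $O(\ln\ln T)$, whereas $r_T\ge\sqrt{\ln T}$.

For total variation, $r_T\ge\ln T$. Take a constant $\zeta$ so small that the term $O(\zeta\ln T)$ is at most $\frac14\kappa'\ln T$. The alternative is then a fixed instance, so consistency gives $\ln M=o(\ln T)$.

In both cases (10) fails for all large $T$. ∎

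## Appendix B. Proof of Theorem 2

**(i)** Let $\mu(Q)\ge\frac12+\Delta$ and $\mathrm{TV}(Q,Q')\le\frac14$. Then $Q((0,1])\ge\frac12+\Delta$, and there are two cases.

- If $Q((0,1]\setminus O_\theta)\ge\Delta/2$, then $\mathrm{KL}(\nu_\theta,Q)\ge-\ln(1-\Delta/2)\ge\Delta/2$.
- Otherwise $Q(O_\theta)\ge\frac12+\Delta/2$, so $Q'(O_\theta)\ge\nu'(O_\theta)+\Delta/2$. Pinsker's inequality gives $\mathrm{KL}(\nu',Q')\ge\Delta^2/2$.

Hence $F_2(2\ln T/\Delta)\ge\ln T$.

**(ii)** Let $\kappa=\mathrm{kl}(\frac12,\frac12+\Delta)$. Choose $y\in(\frac12+\Delta,\frac34)$ with $\mathrm{kl}(\frac12,y)\le(1+\varepsilon/4)\kappa$, and then $\tau>0$ with $y(1-\tau)>\frac12+\Delta$. Let $\lambda=\mathrm{Unif}(1-\tau,1]$ and $Q=(1-y)\delta_0+y\lambda$. The pair $(Q,\nu')$ defines a valid instance in which arm 2 is optimal. This instance does not depend on $S$ or $T$. Let $\mathbb Q$ be the law of its history.

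Put $n=\lceil4\ln T/(\varepsilon\kappa)\rceil$, and choose $C$ so that $S\ge C\ln T$ implies $n/S\le\varepsilon\kappa/4$. Let $\bar{\mathbb P}$ be the law of the history for a uniformly random $\theta$.

Under $\bar{\mathbb P}$, given a history with $j<n$ pulls of arm 2, the next reward of that arm has law $\frac12\delta_0+\frac12f\lambda$. The density $f$ takes the values $0$ and $2$ on the at most $j$ pairs already hit, and equals $1$ elsewhere. The divergence of this law from $Q$ is at most
$$\mathrm{kl}(\tfrac12,y)+\frac{j\ln2}{2S}\le(1+\varepsilon/2)\kappa.$$

Stop the history at the $n$-th pull of arm 2, or at time $T$ if that comes first. The source sample has the same law under both measures. By the chain rule, the stopped laws have divergence at most $(1+\varepsilon/2)\kappa\,\bar{\mathbb E}[N_2(T)]$.

Suppose that $\bar{\mathbb E}[N_2(T)]<(1-\varepsilon)\ln T/\kappa$. The event $A=\{N_2(T)<n\}$ is determined by the stopped history. Markov's inequality gives $\bar{\mathbb P}(A)\ge1-\varepsilon/4$, and consistency gives
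$$\mathbb Q(A)\le\mathbb E_{\mathbb Q}[N_1(T)]/(T-n)\le T^{-1+o(1)}.$$
By (6),
$$(1+\varepsilon/2)(1-\varepsilon)\ln T\ge(1-\varepsilon/4)(1-o(1))\ln T-\ln2.$$
This is false for large $T$, uniformly in $S$. So the claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

## Appendix C. Proof of Theorem 3

We draw the outcomes of each arm in advance, so that $U_{a,n}$ is defined for all $n$. For continuous $f$, write $\operatorname{osc}f=\max f-\min f$ and
$$\Psi_n(\nu,f)=\inf_{Q\in\mathcal P}\{n\,\mathrm{KL}(\nu,Q)+Qf\}.$$

We use the following case of the minimax theorem of Sion (1958). Suppose a real function is convex and lower semicontinuous in a variable ranging over a convex set, and affine and continuous in a second variable ranging over a compact convex set. Then the infimum over the first and the maximum over the second commute. Below, the first variable ranges over laws of finite divergence, with the weak topology. The set $\mathcal G$ is compact in $C(\mathcal X)$ by the Arzelà–Ascoli theorem.

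**Lemma 6.** *Let $\hat\nu$ be the empirical law of $n\ge0$ i.i.d. samples from $\nu$, and let $f$ be continuous.*

*(a) $\mathbb E\exp\big(\Psi_n(\hat\nu,f)-\nu f\big)\le e\,(1+\operatorname{osc}f)$.*

*(b) There is a function $Z$ of the sample with $Z\le\Psi_n(\hat\nu,f)$, $\ \mathbb EZ=\Psi_n(\nu,f)$ and $\operatorname{Var}Z\le\operatorname{osc}f$.*

Neither bound depends on $n$. This is what allows arbitrarily large source samples.

**Lemma 7.** *There is an absolute constant $C_0$ such that $\mathbb P(\exists n\le T:\ U_{1,n}<\mu_1)\le C_0/T$.*

Fix a suboptimal arm $a$. Write $\Delta=\Delta_a$, $n^*=n_a^*(T)$ and $n_1=36\delta/\Delta^2$. For $\Gamma>0$, define
$$V(Q,Q')=\max\{0,\ \mu_1-\mu(Q),\ d(Q,Q')-L_a\},$$
$$H_n(\nu,\nu')=\inf_{Q,Q'}\big\{n\,\mathrm{KL}(\nu,Q)+N_a'\,\mathrm{KL}(\nu',Q')+\Gamma\,V(Q,Q')\big\}.$$

**Lemma 8.** *Under the assumptions of part (ii) or (iii), there is a constant $A$, with the dependence allowed for $C$ there, such that for $\Gamma=A\ln T$,*
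$$H_n(\nu_a,\nu'_a)\ge\ln T+2\Delta^2(n-n^*)\qquad\text{whenever }n^*<n\le n_1.$$

**Proof of Theorem 3.** Outside the event in Lemma 7, arm $a$ can receive its $(n+1)$-th pull only if $U_{a,n}\ge\mu_1$.

For all $n\ge1$ we have $U_{a,n}\le\mu(\hat\nu_{a,n})+3\sqrt{\delta/n}$. For $n\le n_0$, this follows from Pinsker's inequality and $\epsilon\le\sqrt{\ln T/n}$. So for $n\ge n_1$, Hoeffding's inequality gives $\mathbb P(U_{a,n}\ge\mu_1)\le e^{-n\Delta^2/2}\le1/T$. Hence
$$\mathbb E[N_a(T)]\le C_0+1+\sum_{0\le n<n_1}\mathbb P(U_{a,n}\ge\mu_1).\tag{11}$$
By (3), $\delta\le(1+3\cdot2^{p+1})\ln T$. This proves (i).

We turn to (ii) and (iii). If $n_1>n_0$, then $\epsilon$ is at least a constant multiple of $\Delta$. Since $r_T\ge\epsilon\ln T/6$, the claim then follows from (i). So assume $n_1\le n_0$, in which case every index in (11) has the form (4).

Fix an integer $n$ with $n^*<n<n_1$. If $U_{a,n}\ge\mu_1$, some pair satisfying the constraints in (4) has $V\le4\epsilon$. By (3), this implies
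$$H_n(\hat\nu_{a,n},\hat\nu'_a)\le\delta+4\epsilon\Gamma\le\ln T+(3+24A)r_T.\tag{12}$$

Let $\mathcal H\subset C(\mathcal X)^2$ be $\Gamma$ times the convex hull of
$$\{(0,0)\}\cup\{(\mu_1-x_1,0)\}\cup\{(g-L_a,-g):g\in\mathcal G\}.$$
It is compact, being the convex hull of finitely many compact convex sets. Its functions have oscillation at most $\Gamma$, and $\Gamma V(Q,Q')=\max_{(f,f')\in\mathcal H}(Qf+Q'f')$. By the minimax theorem, some deterministic $(f,f')\in\mathcal H$ satisfies
$$H_n(\nu_a,\nu'_a)=\Psi_n(\nu_a,f)+\Psi_{N'_a}(\nu'_a,f').$$
For this pair, Lemma 6(b) gives independent variables $Z,Z'$ with
$$H_n(\hat\nu_{a,n},\hat\nu'_a)\ge\Psi_n(\hat\nu_{a,n},f)+\Psi_{N_a'}(\hat\nu'_a,f')\ge Z+Z'.$$
The sum $Z+Z'$ has mean $H_n(\nu_a,\nu'_a)$ and variance at most $2\Gamma$.

Put $n_2=n^*+(3+24A)r_T/(2\Delta^2)$. For $n_2<n<n_1$, Lemma 8, (12) and Chebyshev's inequality give
$$\mathbb P(U_{a,n}\ge\mu_1)\le\min\Big\{1,\ \frac{\Gamma}{2\Delta^4(n-n_2)^2}\Big\}.$$
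The sum in (11) is therefore at most $n_2+O(1+\sqrt\Gamma/\Delta^2)$. Since $\sqrt\Gamma\le\sqrt A\,r_T$, the theorem follows. ∎

### C.1 Proof of Lemma 6

For $n=0$ we have $\Psi_0=\min f$, and both claims are immediate. Let $n\ge1$. We first prove a dual formula, of the kind that Honda and Takemura (2015) use for a constraint on the mean.

For $y\in Y:=[\min f,\min f+n]$, put $w_y=1+(f-y)/n\ge0$. By (5), every law $\nu$ satisfies
$$\Psi_n(\nu,f)\ge y+n\,\nu(\ln w_y).\tag{13}$$
The map $y\mapsto\nu(1/w_y)$ is nondecreasing and continuous from $Y$ to $[0,\infty]$, and it is at most 1 at the left endpoint. There are two cases.

- If it equals 1 at some $y$, take $dQ=d\nu/w_y$.
- Otherwise take $y=\min f+n$. Let $Q$ be $d\nu/w_y$, with the missing mass placed at a minimizer of $f$. That point is $\nu$-null, and $w_y$ vanishes there.

In both cases $Qw_y=1$, so $Qf=y$, and $\mathrm{KL}(\nu,Q)=\nu(\ln w_y)$. Hence equality holds in (13) at some $y(\nu)\in Y\cap[\min f,\max f]$, and $\nu(1/w_{y(\nu)})\le1$.

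**(a)** Let $X_1,\dots,X_n$ be the sample. Round $y(\hat\nu)$ down to a point $y$ of $\min f+\mathbb Z$. This can only increase $w_y$, so
$$\Psi_n(\hat\nu,f)\le1+y+\sum_i\ln w_y(X_i).$$
There are at most $1+\operatorname{osc}f$ possible values of $y$. For each fixed value,
$$\mathbb E\Big[e^y\prod_iw_y(X_i)\Big]=e^y\Big(1+\frac{\nu f-y}n\Big)^n\le e^{\nu f}.$$
Summing over these values proves (a).

**(b)** Take $y=y(\nu)$ and $Z=y+\sum_i\ln w_y(X_i)$. The first two claims follow from (13) and its equality case. Since $(\ln w)^2\le w+1/w-2$ for $w>0$,
$$\operatorname{Var}Z\le n\big(\nu w_y+\nu(1/w_y)-2\big)\le\nu f-y\le\operatorname{osc}f.\qquad∎$$

### C.2 Proof of Lemma 7

**Step 1: a cover.** We use the construction of Kolmogorov and Tikhomirov (1959). Let $m=m_T$. For $g\in\mathcal G$, record the integers $\lfloor g(x)/\rho(1/m)\rfloor$ at the $r_T$ points of $\{0,\frac1m,\dots,\frac{m-1}m\}^p$. The entry at the origin is zero, and neighbouring entries differ by at most one. So there are at most $3^{r_T}$ records.

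Two functions with the same record differ by at most $3\rho(1/m)=\epsilon/2$ everywhere. Choosing one function for each record gives an $\epsilon/2$-cover $\bar{\mathcal G}\subseteq\mathcal G$.

**Step 2: one sample.** Let $\hat\nu$ be the empirical law of $n$ samples from a law $\nu$. Put $\Lambda=\delta/\epsilon$ and
$$D=\inf\{n\,\mathrm{KL}(\hat\nu,Q):d(Q,\nu)\le2\epsilon\}.$$
By considering separately whether $d(Q,\nu)\le2\epsilon$, and then using the minimax theorem, we get
$$\min(D,\delta)\le\inf_Q\big\{n\,\mathrm{KL}(\hat\nu,Q)+\Lambda\,(d(Q,\nu)-\epsilon)_+\big\}=\max_{\kappa\in[0,\Lambda],\,g\in\mathcal G}\Psi_n\big(\hat\nu,\kappa(g-\nu g-\epsilon)\big).$$
If $\bar g\in\bar{\mathcal G}$ is within $\epsilon/2$ of $g$, then
$$\kappa(g-\nu g-\epsilon)\le\kappa(\bar g-\nu\bar g)\le\lfloor\kappa\rfloor(\bar g-\nu\bar g)+1.$$
There are at most $3^{r_T}(1+\Lambda)$ functions $\lfloor\kappa\rfloor(\bar g-\nu\bar g)$. Each has $\nu$-mean zero and oscillation at most $\Lambda$. The map $f\mapsto\Psi_n(\hat\nu,f)$ is monotone and commutes with adding constants, so Lemma 6(a) gives
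$$\mathbb E\,e^{\min(D,\delta)}\le e^2\,3^{r_T}(1+\Lambda)^2.\tag{14}$$

**Step 3: the optimal arm.** Let $D_n$ and $D'$ be the values of $D$ for the first $n$ outcomes of arm 1 and for its source sample. If $D_n+D'<\delta$, there are laws $Q,Q'$ within $2\epsilon$ of $\nu_1,\nu'_1$ that satisfy the divergence constraint in (4). They also satisfy $d(Q,Q')\le L_1+4\epsilon$ and, by (1), $\mu(Q)\ge\mu_1-2\epsilon$. So $U_{1,n}\ge\mu_1$, provided $n\le n_0$.

If $D_n+D'\ge\delta$, then $\min(D_n,\delta)+\min(D',\delta)\ge\delta$. Independence, (14) and Markov's inequality therefore give
$$\mathbb P(\exists n\le n_0:U_{1,n}<\mu_1)\le\frac{(n_0+1)\,e^4(1+\Lambda)^4\,(9e^{-3})^{r_T}}T.$$
Since $\ln T\le r_T^2$ and $1/\epsilon\le r_T$, we have $n_0\le r_T^4$ and $\Lambda\le4r_T^3$. As $9e^{-3}<1$, the numerator is bounded by an absolute constant.

For $n_0<n\le T$, Hoeffding's inequality gives $\mathbb P(U_{1,n}<\mu_1)\le T^{-2}$. A union bound completes the proof. ∎

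### C.3 Proof of Lemma 8

Write $\mathcal C(Q,Q')=n\,\mathrm{KL}(\nu_a,Q)+N'_a\,\mathrm{KL}(\nu'_a,Q')$. Suppose that, for constants $\eta,B>0$, some pair $(Q_0,Q_0')$ satisfies
$$\mu(Q_0)\ge\mu_1+\eta,\qquad d(Q_0,Q'_0)\le L_a-\eta,\qquad\mathcal C(Q_0,Q'_0)\le B\ln T.\tag{15}$$
Given any pair $(Q,Q')$, let $v=V(Q,Q')$, and mix in $(Q_0,Q_0')$ with weight $v/(v+\eta)$. The mixture satisfies the constraints defining $F_a$. By convexity,
$$F_a(n)\le\mathcal C(Q,Q')+(B/\eta)\,v\ln T.$$
For $A\ge B/\eta$ this gives $H_n(\nu_a,\nu_a')\ge F_a(n)$, and the lemma follows from (2). We now treat three cases.

**Case 1: $N'_a\le c\ln T$.** Let $s=(1-\mu_1)/2$, and take
$$Q_0=s\nu_a+(1-s)\delta_{\mathbf 1},\qquad Q_0'=s\nu'_a+(1-s)\delta_{\mathbf 1}.$$
Then $\mu(Q_0)\ge\mu_1+s$, $\ d(Q_0,Q_0')\le L_a/2$ and $\mathcal C(Q_0,Q'_0)\le(n_1+c\ln T)\ln(1/s)$. So (15) holds, with the dependence required in part (ii).

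**Case 2: $\mu_a^\dagger>\mu_1$.** Let $Q^\dagger$ attain $\mu^\dagger_a$, let $s=(\mu_a^\dagger-\mu_1)/3$, and take
$$Q_0=(1-2s)Q^\dagger+s\nu_a+s\nu'_a,\qquad Q_0'=\nu'_a.$$
Then $\mu(Q_0)\ge\mu_1+s$, $\ d(Q_0,Q_0')\le(1-s)L_a$ and $\mathcal C(Q_0,Q_0')\le n_1\ln(1/s)$. So (15) holds for every $N'_a$.

**Case 3: $\mu_a^\dagger<\mu_1$.** The function $V(\cdot,\nu'_a)$ is weakly continuous and positive on the compact set $\mathcal P$, so it is at least some $2\eta>0$. If $\mathrm{TV}(Q',\nu'_a)\le\eta$, then $V(Q,Q')\ge\eta$ by (1). Otherwise $\mathrm{KL}(\nu'_a,Q')\ge2\eta^2$. Hence
$$H_n(\nu_a,\nu'_a)\ge\min\{\eta A\ln T,\ 2\eta^2N'_a\}.$$
This exceeds $\ln T+2\Delta^2n_1=O(\ln T)$ once $A$ and $N'_a/\ln T$ exceed a suitable constant. Smaller values of $N'_a$ fall under Case 1. ∎
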